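# The Density Gap Needed for Consistent Local Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) estimates a density cluster consistently when a sweep cut contains every sample point of that cluster and none from any other. We determine the density gap this requires in the worst case, up to constants depending on the dimension $d\ge2$.

Take a convex cluster whose $\sigma$-expansion has diameter $\rho$, surface area $S$ and density of constant order. Suppose it is surrounded by a valley of width $\sigma$ where the density is at most $\epsilon$ times as large, and that the other clusters are also $\sigma$-thick. The critical value of $\epsilon$ is $(\sigma^{d+1}/(\rho^2S))^{1/2}$. Below a constant multiple of it, suitably tuned PPR is consistent from most seeds. For large $\rho/\sigma$, we construct piecewise continuous densities at the critical order on which PPR fails for every seed in the cluster, every teleportation parameter, every sweep cut, and every graph radius between $(\log^2n/n)^{1/d}$ and $\sigma$. Over clusters of diameter at most $\rho$, the threshold is therefore $(\sigma/\rho)^{(d+1)/2}$, a curse of dimensionality that persists with unlimited data.

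## 1. Introduction

Let $\mathbf x=\{x_1,\dots,x_n\}$ be drawn independently from a compactly supported density $f$ on $\mathbb R^d$. The connected components of $\{f\ge\tau\}$ are the *density clusters* at level $\tau$ (Hartigan, 1981). Anonymous (n.d.) proposed to judge local spectral clustering by its ability to recover them. We ask how salient a cluster must be for recovery to be guaranteed.

**Personalized PageRank.** The neighborhood graph $G_{n,r}$ joins distinct sample points at distance at most $r$. Let $W$ be its random walk matrix. For a seed $v$ and a teleportation parameter $\alpha\in(0,1)$, the PPR vector solves
$$p_v=\alpha e_v+(1-\alpha)p_vW.$$
Put $u_v(z)=p_v(z)/\deg(z)$. A *sweep cut* is an upper level set of $p_v$ or of $u_v$. Both conventions are in use, and we treat both. Making the walk lazy only reparametrizes $\alpha$.

**Graph connectivity criteria.** Existing guarantees combine a small normalized cut with fast mixing inside the cluster. These criteria control the volume of the misclassified points. They say much less about a small neighboring cluster, which can be absorbed whole at almost no cost in volume. Our lower bound exploits this.

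### 1.1. Summary of results

Write $U[\mathbf x]=U\cap\mathbf x$. We use the notion of consistency adopted by Anonymous (n.d.).

**Definition 1.** A set $\widehat{\mathcal C}\subseteq\mathbf x$ *separates* the density cluster $\mathcal C$ if it contains $\mathcal C[\mathbf x]$ and is disjoint from every other cluster at the same level. An estimator is *consistent* if it separates $\mathcal C$ with probability tending to one.

Under the assumptions of Section 2, set
$$\epsilon_*=\Big(\frac{\sigma^{d+1}}{\rho^2S}\Big)^{1/2}.$$

1. For large $\rho/\sigma$ and every feasible order of $S$, Theorem 1 gives a density with $\epsilon\asymp\epsilon_*$ on which no sweep cut separates the cluster. The failure is simultaneous over seeds in the cluster, values of $\alpha$, and radii in $[(\log^2n/n)^{1/d},\sigma]$. It therefore covers data-dependent tuning.
2. Theorem 2 shows that $\epsilon\le c\,\epsilon_*$ suffices for consistency from most seeds, with $r=\sigma/4$ and an explicit $\alpha$.

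**Organization.** Section 2 gives the assumptions and Section 3 the theorems. Section 4 describes the hard density and its implications. The proofs are in the appendices.

### 1.2. Related work

Anonymous (n.d.) states a normalized cut bound for $r<\sigma$ and announces a consistency theorem. Green, Balakrishnan and Tibshirani (2019; 2021) carry out that program, building on Zhu et al. (2013). Their results allow Lipschitz images of convex sets.

In our setting, their sufficient condition for consistency (2019, Theorem 2) requires $\epsilon\lesssim\sigma^{d+2}/(\rho^2|K|)$, where $|K|$ is the volume of the expanded cluster. Even with their normalized cut bound sharpened to order $\epsilon rS/|K|$, it requires $\epsilon\lesssim\epsilon_*^2$. They remark that this strong condition is the cost of bounding the PPR vector uniformly. We show that $\epsilon_*^2$ can be relaxed to $\epsilon_*$ and no further. Their negative result (2019, Theorem 5) concerns two thin planar rectangles, one value of $\alpha$, a constant fraction of seeds, and the sweep cut of least normalized cut. It needs a much shallower valley, $\epsilon\gtrsim(\sigma/\rho)^{1/4}$.

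The idea closest to our construction is due to Nadler and Galun (2006): spectral clustering can fail when a small cluster is exited faster than a large one equilibrates. Hashemian (2026) compares mixing and leakage times to recover the density merge tree. Chan et al. (2015) give lower bounds for local diffusions on noisy hypercubes, and Ha et al. (2021) study exact local recovery in a random graph model.

Our proofs adapt canonical paths (Diaconis and Stroock, 1991), the leakage bound of Andersen et al. (2006), and the De Giorgi–Moser method (Moser, 1961; for graphs, Coulhon and Grigor'yan, 1998, and Delmotte, 1999).

**Graph notation.** We write $|U|$ for Lebesgue measure, $\#U$ for the number of sample points in $U$, and $\operatorname{vol}(U)$ for the sum of their degrees. Isolated vertices are discarded. Put $L=I-W$ and $\langle g,h\rangle=\sum_zg(z)h(z)\deg(z)$. With $\nabla g$ the difference of $g$ along an edge, let
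$$\mathcal E(g,h)=\langle Lg,h\rangle=\sum_{\text{edges}}\nabla g\,\nabla h,\qquad \mathcal E(g)=\mathcal E(g,g).$$
The same sum over edges inside $U$ is $\mathcal E_U$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and on the number $\Lambda$ below.

## 2. Well-conditioned density clusters

Write $U_\sigma=U+B(0,\sigma)$, with $B(x,t)$ the closed ball. Let $\mathcal C$ be a density cluster, and let $K=\mathcal C_\sigma$ have diameter $\rho$ and surface area $S$. We assume the following for some $\tau_\sigma>0$, $\Lambda\ge1$ and $\epsilon\in(0,1)$.

**(A1)** *Thick convex cluster.* $\mathcal C$ is compact and convex, and $\tau_\sigma\le f\le\Lambda\tau_\sigma$ on $K$.

**(A2)** *Valley.* $f\le\epsilon\tau_\sigma$ on $K_\sigma\setminus K$.

**(A3)** *Other clusters.* Every other cluster $\mathcal C'$ is at distance greater than $\sigma$ from $\mathcal C$, and $f\ge\tau_\sigma$ on $\mathcal C'_\sigma$.

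Condition (A2) is the low noise condition of Green et al. (2019) with exponent zero, and it implies that condition for every positive exponent. The thickness requirement in (A3) is their (A5). As in their work, $f$ need not be continuous. By convexity, $\rho\sigma^{d-2}\lesssim S\lesssim\rho^{d-1}$.

## 3. Limits of local clustering on density level sets

**Theorem 1.** *For every $d\ge2$ there is $R_0$ with the following property. For all $\sigma>0$, $R\ge R_0$ and $w\in[10,R]$, there is a density satisfying (A1)–(A3) with $\Lambda=2$ and*
$$\rho\asymp R\sigma,\qquad S\asymp Rw^{d-2}\sigma^{d-1},\qquad\epsilon=(R^3w^{d-2})^{-1/2}\asymp\epsilon_*,$$
*such that the following holds with probability tending to one. For every $r\in[(\log^2n/n)^{1/d},\sigma]$, every $\alpha\in(0,1)$ and every $v\in\mathcal C[\mathbf x]$, there are a sample point $x\in\mathcal C$ and a sample point $y$ in another cluster with*
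$$u_v(y)>u_v(x)\qquad\text{and}\qquad p_v(y)>p_v(x).$$
*In particular, no sweep cut separates $\mathcal C$.*

**Theorem 2.** *For $d\ge2$ and $\Lambda\ge1$ there are $c_1,c_2>0$ with the following property. Assume (A1)–(A3) with $\epsilon\le c_1\sqrt\delta\,\epsilon_*$, where $\delta\in(0,1)$. Take $r=\sigma/4$ and $\alpha=\sigma^2/(\sigma^2+16\rho^2)$. With probability tending to one, there is a set of seeds in $K[\mathbf x]$, of volume at least $(1-\delta)\operatorname{vol}(K)$, for each of which*
$$u_v\ge\frac{2c_2}{\operatorname{vol}(K)}\ \text{ on }K[\mathbf x],\qquad u_v\le\frac{c_2}{\operatorname{vol}(K)}\ \text{ on all other clusters.}$$
*Every sweep cut of $u_v$ strictly between these levels separates $\mathcal C$, and so does some sweep cut of $p_v$.*

Taking $w=R$ in Theorem 1, and using $S\lesssim\rho^{d-1}$ in Theorem 2, gives the threshold in terms of the diameter alone.

**Corollary 3.** *Let $d\ge2$ and let $\rho/\sigma$ be large enough in terms of $d$. Consider the densities satisfying (A1)–(A3) with $\Lambda=2$ and $\operatorname{diam}K\le\rho$. If $\epsilon\le c\sqrt\delta\,(\sigma/\rho)^{(d+1)/2}$, Theorem 2 applies to all of them. If $\epsilon\ge C(\sigma/\rho)^{(d+1)/2}$, the failure in Theorem 1 occurs for one of them.*

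**Remark 1.** As $w$ varies, Theorem 1 covers every feasible order of $S$. The dependence of $\epsilon_*$ on each of $\sigma$, $\rho$ and $S$ is therefore optimal.

**Remark 2.** When $w=R$, the hard cluster is a box whose aspect ratio depends only on $d$, and $f$ is constant on it. Its shape stays fixed as $\rho/\sigma\to\infty$.

## 4. Examples and discussion

### 4.1. The hard density

We set $\sigma=1$ and give $f$ up to normalization. Let $N$ be a large integer depending only on $d$, and put $\ell=NR$. The target cluster is
$$\mathcal C=[0,N\ell]\times[-w,w]^{d-2}\times[-w,0].$$
Let $w_1,w_2$ be affine functions on $[0,R]$ with $w_1(0)=R$, $w_2(0)=w$ and $w_1(R)=w_2(R)=10$. Put $a(h)=w_1(h)w_2(h)^{d-2}$. For $j=1,\dots,N$, the $j$th *tower* is the convex set of points
$$z_\xi(h)=\big((j-\tfrac12)\ell+w_1(h)\xi_1,\ w_2(h)\xi_2,\dots,\ w_2(h)\xi_{d-1},\ h\big),$$
where $\xi\in[-1,1]^{d-1}$ and $0\le h\le R$. The volume element is $a(h)\,dh\,d\xi$, and $z_\xi(h)$ is at distance $h$ from $\mathcal C$. Let $o_j=z_0(R-5)$. Define $f$ as follows.

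| Region | $f$ |
|---|---|
| $\mathcal C$ | $2$ |
| $K\setminus\mathcal C$ | $1$ |
| *valleys*: tower points with $1<h\le2$ | $\epsilon=(R^2a(0))^{-1/2}$ |
| $B(o_j,2)$ | $4$ |
| $B(o_j,3)\setminus B(o_j,2)$ | $1$ |
| *funnels*: other tower points with $h>2$ | $(R\,a(h))^{-1/2}$ |
| elsewhere | $0$ |

The clusters at level $2$ are $\mathcal C$ and the *satellites* $B(o_j,2)$. Assumptions (A1)–(A3) hold with $\tau_\sigma=1$. Also $\rho\asymp N^2R$ and $S\asymp N^2Rw^{d-2}$.

The design comes from viewing the walk as a diffusion with mass and conductivity $f^2$. Each funnel connects a satellite to a constant fraction of the surface of $K$, yet has total mass only $O(1)$. The funnel and the valley each have resistance of order $R^2$. A walk from a satellite thus reaches $\mathcal C$ in diffusion time about $R^2$, whereas crossing $\mathcal C$ takes time $N^4R^2$. The satellite nearest the seed then outranks the far end of $\mathcal C$.

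### 4.2. Implications

**The connectivity criteria do not certify consistency.** Take $w=R$ and $r=1/4$. Add a distant copy of the density, so that the complement of $K$ has volume comparable to that of $K$. This does not affect the proof of Theorem 1. The normalized cut of $K[\mathbf x]$ is $O(\epsilon/R)$, and by Lemma 1 below the induced graph has spectral gap $\gtrsim R^{-2}$. Their ratio is $O(R^{-(d-1)/2})$, which is arbitrarily small, and still no sweep cut separates $\mathcal C$.

**The obstruction is algorithmic.** Robust single linkage separates thick clusters at any fixed density gap, given enough data (Chaudhuri and Dasgupta, 2010).

**Scope.** We do not track how the constants depend on $d$, and we do not treat radii $r>\sigma$, at which edges jump over the valley. The lower bound supplies one hard shape for each order of $(\rho,S)$. It does not assert that every shape is hard.

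## References

Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

Anonymous. Local spectral clustering of density upper level sets. Manuscript submitted to ICML, n.d.

Chan, S. O., Kwok, T. C., and Lau, L. C. Random walks and evolving sets: faster convergences and limitations. arXiv:1507.02069, 2015.

Chaudhuri, K. and Dasgupta, S. Rates of convergence for the cluster tree. *NIPS*, 2010.

Coulhon, T. and Grigor'yan, A. Random walks on graphs with regular volume growth. *Geom. Funct. Anal.*, 8, 1998.

Delmotte, T. Parabolic Harnack inequality and estimates of Markov chains on graphs. *Rev. Mat. Iberoam.*, 15, 1999.

Diaconis, P. and Stroock, D. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1, 1991.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Local spectral clustering of density upper level sets. arXiv:1911.09714, version of November 2019.

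Green, A., Balakrishnan, S., and Tibshirani, R. J. Statistical guarantees for local spectral clustering on random neighborhood graphs. *JMLR*, 22(247), 2021.

Ha, W., Fountoulakis, K., and Mahoney, M. W. Statistical guarantees for local graph clustering. *JMLR*, 22, 2021.

Hartigan, J. A. Consistency of single linkage for high-density clusters. *JASA*, 76, 1981.

Hashemian, S. Topological equivalence of spectral and density cluster hierarchies. arXiv:2610.31909, 2026.

Moser, J. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 14, 1961.

Nadler, B. and Galun, M. Fundamental limitations of spectral clustering. *NIPS*, 2006.

Zhu, Z. A., Lattanzi, S., and Mirrokni, V. S. A local algorithm for finding well-connected clusters. *ICML*, 2013.

## Appendix A. The walk inside a convex cluster

Rescale so that $\sigma=\tau_\sigma=1$. Absorb the normalizing constant into $n$, so that $\mathbb E\,\#U=n\int_Uf$.

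For a fixed set $P$, the sets $P\cap B$, with $B$ a ball, have VC dimension at most $d+1$. By the relative Vapnik–Chervonenkis inequalities (see Chaudhuri and Dasgupta, 2010), with probability tending to one,
$$\Big|\#(P\cap B)-n\int_{P\cap B}f\Big|\le\frac n{10}\int_{P\cap B}f+(\log n)^{3/2}\quad\text{for all balls }B.\tag{1}$$
We assume (1) for $P=\mathbb R^d,\ \mathcal C,\ K,\ K_1\setminus K$, and for the finitely many pieces in Appendix C. The last term is negligible, since $f$ is fixed and $(\log n)^{3/2}=o(nr^d)$ uniformly over our radii. Nothing else about the sample is used. In particular, $\deg\asymp nr^d$ on $K$. Put $\mu=n^2r^d$.

Let $\beta=\alpha/(1-\alpha)$. Let $(X_t)$ be the random walk and $T_A$ its hitting time of $A$. Let $\zeta$ be an independent time with $\mathbb P(\zeta\ge t)=(1+\beta)^{-t}$ for $t=0,1,\dots$. Then $p_v$ is the law of $X_\zeta$ started from $v$. It is a row of the reversible Markov matrix $\Pi=\beta(\beta+L)^{-1}$.

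Reversibility gives $(\beta+L)u_v=\beta1_v/\deg(v)\ge0$. By optional stopping, for every stopping time $T$,
$$u_v(z)\ge\mathbb E_z[u_v(X_T);\,T\le\zeta].\tag{2}$$
We also use volume doubling: by convexity, $|K\cap B(x,\lambda t)|\le\lambda^d|K\cap B(x,t)|$ for $x\in K$ and $\lambda\ge1$.

**Lemma 1.** *Let $D=K\cap B(x,t)$, with $x\in K$ and $t\ge r$. Then $\#D\asymp n|D|$. With averages taken uniformly over $D[\mathbf x]$,*
$$\operatorname{avg}_{z,z'}(g(z)-g(z'))^2\lesssim\frac{t^2}{r^2}\,\frac{\mathcal E_D(g)}{\mu|D|}.\tag{3}$$
*If $g$ is nonzero on a fraction at most $y\le c$ of $D[\mathbf x]$, then*
$$\operatorname{avg}g^2\lesssim\Big(1+y^{2/d}\frac{t^2}{r^2}\Big)\frac{\mathcal E_D(g)}{\mu|D|}.\tag{4}$$

*Proof.* Given $z\in D$, move a distance $\min(r/6,\|z-x\|)$ toward $x$, reaching $z'$. Then $B(z',r/6)\subseteq B(x,t)\cap B(z,r/3)$, and $z'$ lies in a unit ball contained in $K$. So $D\cap B(z,r/3)$ contains a ball of radius $r/12$, and it has $\asymp nr^d$ sample points.

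Let $Z,Z'$ be independent and uniform in $D$. For $\lambda\in(0,1]$, put $k=\lceil6\lambda t/r\rceil$ and $Z_i=Z+(i\lambda/k)(Z'-Z)$ for $0\le i\le k$. Each $Z_i$ has density at most $2^d/|D|$. Given these points, choose $\xi_i$ independently and uniformly among the sample points of $D\cap B(Z_i,r/3)$.

Each vertex of $D$ equals $\xi_0$ with probability $\asymp1/(n|D|)$, which gives $\#D\asymp n|D|$. Consecutive $\xi_i$ are equal or adjacent. A given edge is used at a given step with probability $\lesssim(r^d/|D|)(nr^d)^{-2}=1/(\mu|D|)$. By Cauchy–Schwarz,
$$\mathbb E(g(\xi_0)-g(\xi_k))^2\lesssim k^2\,\mathcal E_D(g)/(\mu|D|).$$
For $\lambda=1$ the endpoints are independent, and (3) follows.

Given $Z$ and $\xi_0$, the point $Z_k$ has density at most $\lambda^{-d}/|D|$. So $g(\xi_k)\ne0$ with conditional probability at most $Cy\lambda^{-d}$. Taking $\lambda=(2Cy)^{1/d}$ gives (4). ∎

The next lemma gives a pointwise estimate when the graph outside $K$ is light. Let $\chi$ be a $[0,1]$-valued function equal to $1$ on $K$, and define a measure on the vertices by
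$$\omega(z)=1\{z\notin K\}\,\chi(z)^2\deg(z)+\frac{\rho^2}{r^2}\sum_{z'\sim z}(\chi(z)-\chi(z'))^2.$$
Call $x\in K[\mathbf x]$ *shielded* if, for some such $\chi$,
$$\omega(B(x,t))\le\eta\,(t/\rho)^{1/2}\,\mu\,|K\cap B(x,t)|\qquad\text{for all }t\ge r.\tag{5}$$
The constant $\eta=\eta(d,\Lambda)\in(0,1)$ is fixed in the following proof.

**Lemma 2.** *Let $x$ be shielded, $r\le s\le\rho$ and $\beta=r^2/s^2$. Let $A$ consist of at least a fraction $\kappa$ of the vertices of $K\cap B(x,s)$. Let $T$ be the exit time from $B(x,2s)$. Then*
$$\mathbb P_x(X_\zeta\in A,\ \zeta<T)\ge c_\kappa>0,$$
*where $c_\kappa$ depends only on $\kappa,d,\Lambda$. Consequently, for every seed $v$,*
$$p_x(A)\ge c_\kappa,\qquad u_v(x)\ge c_\kappa\min_Au_v,\qquad\mathbb P_x(T\le\zeta)\le1-c_\kappa.\tag{6}$$

*Proof.* The inequalities (6) follow from the first claim and (2). Put $F(z)=\mathbb P_z(X_\zeta\in A,\zeta<T)$. Then $(\beta+L)F=\beta1_A$ on $B(x,2s)$.

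For $r\le t\le s$, let $\phi_t$ be the radial function that is $1$ on $B(x,t)$, zero outside $B(x,2t)$, and linear in between. Put $\psi_t=\chi\phi_t$. Then
$$\Gamma_t(z):=\sum_{z'\sim z}(\psi_t(z)-\psi_t(z'))^2+\beta\psi_t(z)^2\deg(z)\le\frac{3r^2}{t^2}\big(1_K(z)\deg(z)+\omega(z)\big),\tag{7}$$
and $\Gamma_t$ vanishes outside $B(x,3t)$.

*Step 1: $F$ is bounded below on most of $D_0=K\cap B(x,s)$.* Let $G=F+b$ with $b>0$. Test $(\beta+L)G\ge\beta1_A$ against $\psi_s^2/G$. On every edge, $\nabla G\,\nabla(\psi_s^2/G)\le(\nabla\psi_s)^2$. On edges inside $D_0$, the left side equals $2-2\cosh(\nabla\log G)\le-(\nabla\log G)^2$. With (5) and (7), this gives
$$\beta\sum_{z\in A}\frac{\deg(z)}{G(z)}+\mathcal E_{D_0}(\log G)\le\sum_z\Gamma_s(z)\lesssim\beta\mu|D_0|.$$
The first term shows that $G\ge c\kappa$ on half of $A$. The second term and (3) then show, for each $\Delta>0$, that $G\ge c\kappa e^{-\Delta}$ outside a fraction $C/(\kappa\Delta^2)$ of $D_0[\mathbf x]$.

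These constants do not depend on $b$. Choose $\Delta$ to make the fraction at most $\eta$, and take $b=c\kappa e^{-\Delta}/2$. Then $F\ge b$ outside a fraction $\eta$ of $D_0[\mathbf x]$.

*Step 2: shrinking to $x$.* Let $t_j=3^{-j}s$ and $D_j=K\cap B(x,t_j)$. For a large constant $M$, let $J\ge0$ be the least integer with $t_J<3Mr$. Put
$$\gamma_j=3^{-\min(j,J-j)/2},\qquad\Delta_j=c\gamma_j^{1/d},$$
where $c=c(d)$ is chosen so that $\sum_{j\le J}\Delta_j\le1/2$. Let $b_0=b$ and $b_{j+1}=b_j-b\Delta_j$. Let $y_j$ be the fraction of $D_j[\mathbf x]$ on which $F<b_j$. We prove $y_j\le\eta\gamma_j$ by induction. Step 1 is the case $j=0$.

For $j<J$, put $g=(b_j-F)_+/b\in[0,1]$ and $\psi=\psi_{t_{j+1}}$. At vertices of $B(x,2s)$ where $g>0$, we have $Lg\le-LF/b\le\beta$. Therefore
$$\mathcal E_{D_{j+1}}(g)\le\mathcal E(\psi g)=\langle Lg,\psi^2g\rangle+\sum_{\text{edges }zz'}g(z)g(z')(\nabla\psi)^2\le\sum_{g(z)>0}\Gamma_{t_{j+1}}(z).$$
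By (5) and (7), the last sum is $\lesssim(r/t_j)^2\mu|D_j|(y_j+\eta3^{-j/2})$. The function $g$ is nonzero on a fraction $O(y_j)$ of $D_{j+1}[\mathbf x]$, so (4) gives
$$y_{j+1}\Delta_j^2\lesssim\big(r^2/t_j^2+y_j^{2/d}\big)\big(y_j+\eta3^{-j/2}\big).$$
Now $r^2/t_j^2\le M^{-2}9^{-(J-j)}\le M^{-2}\gamma_j^{2/d}$ and $3^{-j/2}\le\gamma_j$. Hence
$$y_{j+1}\le C(M^{-2}+\eta^{2/d})\,\eta\gamma_j.$$
For $M$ large and $\eta$ small, this is at most $\eta\gamma_j/\sqrt3\le\eta\gamma_{j+1}$.

Finally, $r\le t_J<3Mr$. So $D_J$ contains $\gtrsim nr^d$ neighbors of $x$, and at most $C\eta M^dnr^d$ of its vertices have $F<b/2$. Decreasing $\eta$ in terms of $M$ gives $F(x)\ge WF(x)/(1+\beta)\gtrsim b$. ∎

## Appendix B. Proof of Theorem 2

Here $r=1/4$, $\beta=r^2/\rho^2$ and $\mu\asymp n^2$. Put $\Theta=\epsilon^2\rho^2S\le c_1^2\delta$. Since $S\gtrsim\rho$, we have $\epsilon\lesssim c_1\rho^{-3/2}$.

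Let $\chi$ be $1$ within distance $1/4$ of $K$, zero beyond distance $1/2$, and linear in the distance in between. Every edge with $\nabla\chi\ne0$ has both ends in the valley $K_1\setminus K$. Each vertex has $O(\epsilon n)$ neighbors in the valley, and vertices with $\chi>0$ have degree $O(n)$.

For any $o\in\mathcal C$, convexity gives $K_1\subseteq o+2(K-o)$. Thus $K_1$ has surface area $O(S)$, and $|K_1\setminus K|\lesssim S$. For $x\in K$ and $t\ge r$, choosing $o$ within distance $1$ of $x$ gives
$$|K_1\cap B(x,t)|\le2^d|K\cap B(x,t+2)|\lesssim|K\cap B(x,t)|.$$
It follows that
$$\mathcal E(\chi)\lesssim\epsilon^2n^2S,\qquad\omega(B(x,t))\lesssim(\epsilon+\epsilon^2\rho^2)\,n^2|K\cap B(x,t)|.$$
For small $c_1$, every vertex of $K$ is therefore shielded.

*The target cluster.* Fix $v\in K[\mathbf x]$, and let $m_0$ be a median of $u_v$ on $K[\mathbf x]$. Apply (6) with $s=\rho$. The set $\{u_v\le m_0\}\cap K$ gives $m_0\operatorname{vol}(K)\gtrsim1$. The set $\{u_v\ge m_0\}\cap K$ then gives
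$$u_v(x)\gtrsim\frac1{\operatorname{vol}(K)},\qquad p_v(x)\gtrsim\frac n{\operatorname{vol}(K)}\qquad(x\in K[\mathbf x]).\tag{8}$$

*The other clusters.* Let $O$ be the complement of $K_1$. Since $\chi=1$ on $K$ and $\chi=0$ on $O$, reversibility gives
$$\sum_{v\in K[\mathbf x]}\deg(v)\,p_v(O)\le\langle\chi,(I-\Pi)\chi\rangle=\langle\chi,L(\beta+L)^{-1}\chi\rangle\le\frac{\mathcal E(\chi)}\beta\lesssim\Theta n^2.$$
By Markov's inequality, $p_v(O)\lesssim\Theta n^2/(\delta\operatorname{vol}(K))$ outside a set of seeds of volume at most $\delta\operatorname{vol}(K)$.

Let $\mathcal C'$ be another cluster. The connected set $\mathcal C'_1$ misses the valley and is not contained in $K$, so it lies in $O$. Any $y\in\mathcal C'[\mathbf x]$ and all its neighbors thus lie in $O$, and by (A3) they have degree $\gtrsim n$. For the remaining seeds,
$$p_v(y)=(1-\alpha)\sum_{z\sim y}\frac{p_v(z)}{\deg(z)}\lesssim\frac{c_1^2n}{\operatorname{vol}(K)},\qquad u_v(y)\lesssim\frac{c_1^2}{\operatorname{vol}(K)}.$$
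Comparing with (8) and taking $c_1$ small proves the theorem. ∎

## Appendix C. Proof of Theorem 1

We use the density of Section 4.1. **In this appendix, constants do not depend on $N$.** We take $N$ large in terms of $d$, and then $R_0$ large in terms of $N$ and $d$.

### C.1. Energy estimates in the towers

Divide the support into *pieces*: $\mathcal C$, $K\setminus\mathcal C$, the valleys, the funnels, and the balls $B(o_j,3)$. Within a piece, $f$ changes by a bounded factor over distances up to $2$.

If $z$ lies in the piece $P$, then $P\cap B(z,r/3)$ contains a ball of radius $cr$. This holds because the layers have thickness $1$, the tower half-widths are at least $10$ with slopes at most $1$, and $B(o_j,5)$ lies in its tower. By (1), $P\cap B(z,r/3)$ has $\asymp nr^df(z)$ sample points. For a function $g$ on the vertices, let $\bar g(z)$ be its root mean square over these points.

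Call an edge *outer* if both its ends are outside $K$. Let $\deg_1$ count the outer edges at a vertex, and put $\deg_2=\deg-\deg_1$. Let $e^+$ be an endpoint of the edge $e$ at which $f$ is largest. A vertex $z$ has $O(nr^df(z))$ neighbors of density at most $f(z)$. Therefore
$$\sum_{e\text{ outer}}g(e^+)^2\lesssim nr^d\sum_{z\notin K}f(z)g(z)^2\lesssim\mu\int_{K^c}f^2\bar g^2.\tag{9}$$
The definition of $f$ also gives, for every $\xi$,
$$\int_1^Rf(z_\xi(h))^2\,a(h)\,dh\lesssim1.\tag{10}$$

**Lemma 3.** *We have $\sum_z\deg_1(z)\lesssim N\mu$. If $g$ vanishes on $\mathcal C$, then*
$$\sum_zg(z)^2\deg_2(z)\lesssim r^{-2}\mathcal E(g),\qquad\langle g,g\rangle\lesssim R^2r^{-2}\mathcal E(g).$$

*Proof.* The first claim follows from (9) and (10) with $g=1$.

For $x\in\mathcal C$, a constant fraction of the vertices of $D=K\cap B(x,2)$ lie in $\mathcal C$. So (3) gives $\sum_Dg^2\deg\lesssim r^{-2}\mathcal E_D(g)$. Summing over a maximal $1$-separated subset of $\mathcal C$ gives $\sum_Kg^2\deg\lesssim r^{-2}\mathcal E(g)$. On each edge $zz'$ with $z\in K$, use
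$$g(z')^2\le2g(z)^2+2(\nabla g)^2.\tag{11}$$
This proves the bound for $\deg_2$.

Next let $z,z'$ be points of the support with $\|z-z'\|\le r/3$. Each vertex defining $\bar g(z)$ is equal or adjacent to each vertex defining $\bar g(z')$. The triangle inequality in $L^2$ gives
$$(\bar g(z)-\bar g(z'))^2\lesssim\frac{\mathcal E_{B(z,r)}(g)}{(nr^d)^2f(z)f(z')}.\tag{12}$$
Descend from $z_\xi(h)$ through the points $z_i=z_\xi(h_i)$, where $h_i=(h-ir/(3\sqrt d))_+$. Stop at height zero, where $\bar g=0$.

There are $O(R/r)$ steps. The $O(1/r)$ steps with an end in the valley have $a(h_i)f(z_i)f(z_{i+1})\gtrsim R^{-2}$. For all other steps this product is $\gtrsim R^{-1}$. Hence
$$\sum_i\frac1{a(h_i)f(z_i)f(z_{i+1})}\lesssim\frac{R^2}r.$$
By (12) and Cauchy–Schwarz,
$$\bar g(z_\xi(h))^2\lesssim\frac{R^2}{r(nr^d)^2}\sum_ia(h_i)\,\mathcal E_{B(z_i,r)}(g)\lesssim\frac{R^2}{r^2(nr^d)^2}\int_0^R\mathcal E_{B(z_\xi(t),2r)}(g)\,a(t)\,dt.$$
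Multiply by $f^2a$ and integrate over $h$ using (10). Then integrate over $\xi$ and sum over the towers. Since $\int\mathcal E_{B(z,2r)}(g)\,dz\lesssim r^d\mathcal E(g)$, we get
$$\mu\int_{K^c}f^2\bar g^2\lesssim R^2r^{-2}\mathcal E(g).$$
With (9) and (11), this bounds $\sum g^2\deg_1$ and completes the proof. ∎

In particular, every component of the graph meets $\mathcal C$.

**Lemma 4.** *Every vertex of $\mathcal C$ is shielded. Every vertex in a slab $\{z:|z_1-i\ell|\le\ell/3\}$, $i\in\mathbb Z$, lies in $K$ and is shielded.*

*Proof.* Take $\chi=1$. The slabs are at distance at least $\ell/6-R>1$ from the towers. So for the vertices $x$ in question, $x\in K$ and $\omega(B(x,t))=0$ when $t\le1$.

Let $t>1$. An edge leaving $K$ ends in a valley, and translating the valleys down by $2$ puts them inside $\mathcal C$. Together with (9), this gives
$$\omega(B(x,t))\lesssim\mu\,\epsilon\,|K\cap B(x,t)|+\mu\int_{B(x,t+2)\setminus K}f^2.$$
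If $t\le R/4$, the integrand is $O(R^{-2}w^{2-d})$ and is supported on a set of volume $O(t^2w^{d-2})$. Also $|K\cap B(x,t)|\gtrsim t$. If $t>R/4$, the integral is $O(N)$ by (10), and $|K\cap B(x,t)|\gtrsim R$.

In both cases $\omega(B(x,t))\lesssim(N/R)\,\mu|K\cap B(x,t)|$. Since $\rho\asymp N^2R$, condition (5) holds once $R\ge CN^4$. ∎

### C.2. A satellite drains quickly

Let $Y=B(o_j,1)[\mathbf x]$ for any $j$, so that $\operatorname{vol}(Y)\asymp\mu$. Let $\pi$ be the probability measure on $Y$ proportional to degree. Call a probability measure $\nu$ *diffuse* if $\nu(z)\le\deg(z)/\operatorname{vol}(Y)$ for all $z$. We write $\nu(g)$ for the mean of $g$ under $\nu$.

**Lemma 5.** *Suppose $g\ge0$ vanishes on $\mathcal C$, and for some $b>0$,*
$$\mathcal E((g-k)_+)\le b^2\operatorname{vol}(\{g>k\})\qquad\text{for all }k\ge0.$$
*Then $\nu(g)\lesssim b\ell/r$ for every diffuse $\nu$.*

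*Proof.* Put $E_k=\mathcal E((g-k)_+)$. Split the volume of $\{g>k+\Delta\}$ into its $\deg_1$ and $\deg_2$ parts. Lemma 3 and Chebyshev's inequality give
$$E_{k+\Delta}\le Cb^2N\mu+\frac{Cb^2}{\Delta^2r^2}E_k.$$
Choose $\Delta\asymp b/r$ so that the last coefficient is $1/2$. Since $E_0\lesssim b^2\mu\rho^d$, after $O(\log\rho)$ iterations we reach $k\lesssim(b/r)\log\rho$ with $E_k\lesssim b^2N\mu$. By Cauchy–Schwarz and Lemma 3,
$$\nu(g)\le k+\Big(\frac{CR^2E_k}{r^2\operatorname{vol}(Y)}\Big)^{1/2}\lesssim\frac br\big(\log\rho+\sqrt N R\big)\lesssim\frac{b\ell}r.\qquad∎$$

Define $\vartheta>0$ by $2\cosh\vartheta-2=\beta$, and put $q=\vartheta\ell/r$. If $\beta\le1$, then $\vartheta\le\sqrt\beta\le2\vartheta$. If $\beta>1$, then $\vartheta\asymp\log(1+\beta)$.

**Lemma 6.** *Let $H(z)=\mathbb E_zT_{\mathcal C}$ and $Q(z)=\mathbb P_z(T_{\mathcal C}\le\zeta)$. For every diffuse $\nu$,*
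$$\nu(H)\lesssim\ell^2/r^2,\qquad\nu(-\log Q)\lesssim q.$$

*Proof.* Off $\mathcal C$ we have $LH=1$. Put $H_k=(H-k)_+$. By Lemma 3,
$$\mathcal E(H_k)\le\mathcal E(H,H_k)=\langle1,H_k\rangle\lesssim\frac Rr\sqrt{\operatorname{vol}(\{H>k\})\,\mathcal E(H_k)}.$$
So Lemma 5 applies with $b\asymp R/r$, which proves the first bound.

Off $\mathcal C$ we also have $LQ=-\beta Q$. Put $g=-\log Q$ and $v_k=\operatorname{vol}(\{g>k\})$. The function $G=(1/Q-e^k)_+$ vanishes on $\mathcal C$, so $-\mathcal E(Q,G)=\beta\langle Q,G\rangle\le\beta v_k$. With $\widetilde Q=\min(Q,e^{-k})$, every edge satisfies
$$-\nabla Q\,\nabla G\ge-\nabla\widetilde Q\,\nabla(1/\widetilde Q)=2\cosh\big(\nabla(g-k)_+\big)-2.$$
At most $v_k$ edges contribute to the right side. If $v_k>0$, pad them with zeros to exactly $v_k$ terms. Jensen's inequality for the increasing convex function $t\mapsto2\cosh\sqrt t-2$ gives $\mathcal E((g-k)_+)\le\vartheta^2v_k$, which is also true when $v_k=0$. Apply Lemma 5 with $b=\vartheta$. ∎

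### C.3. Propagation along the cluster

Put $V=\mu\ell w^{d-1}$, so that $\operatorname{vol}(\mathcal C)\asymp NV$.

**Lemma 7.** *Suppose $q\ge100$.*

*(a) For every starting vertex and every integer $J\ge1$, the probability that the first coordinate of the walk has moved by $(J+2)\ell$ at some time up to $\zeta$ is at most $2e^{-cqJ}$.*

*(b) For all $v,x\in\mathcal C[\mathbf x]$,*
$$u_v(x)\ge V^{-1}\exp\{-Cq(1+\|x-v\|/\ell)\}.$$

*Proof.* Put $s=\max(r,r/\sqrt\beta)$. When $\beta\le1$, we have $\beta=r^2/s^2$ and $q\le\ell/s\le2q$.

(a) The walk must cross $J$ successive slabs of Lemma 4, in one of two directions. By the strong Markov property and the memorylessness of $\zeta$, it suffices to show that each crossing is completed by time $\zeta$ with probability at most $e^{-cq}$.

If $\beta>1$, this holds because a crossing takes at least $\ell/(2r)$ steps. If $\beta\le1$, a crossing walk comes within $r$ of the midplane of the slab. It must then make $\lfloor\ell/(12s)\rfloor\ge q/24$ successive exits from balls of radius $2s$, each centered at its current position. Each exit moves it by at most $3s$, so all these centers lie in the slab and are shielded. By (6), each exit contributes a factor $1-c$.

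(b) For $z\in\mathcal C$, let $B_z=(\mathcal C\cap B(z,s/4))[\mathbf x]$. For all $x\in\mathcal C$,
$$\#B_z\asymp ns\min(s,w)^{d-1}\asymp\#(K\cap B(x,s)).$$
We claim that, for $z,z'\in\mathcal C$ with $\|z-z'\|\le s/2$,
$$\min_{B_v}u_v\ge e^{-Cqs/\ell}/V,\qquad\min_{B_{z'}}u_v\ge e^{-Cqs/\ell}\min_{B_z}u_v.\tag{13}$$
Note that $B_z\subseteq B(x,s)$ for every $x\in B_{z'}$.

If $\beta\le1$, then $qs/\ell\ge1/2$, and the second inequality follows from (6). For the first, let $m_0$ be a median of $u_v$ on $B_v$. Applying (6) at $v$ to the lower half gives $m_0\gtrsim1/\operatorname{vol}(B_v)\gtrsim1/V$. Applying it at each vertex of $B_v$ to the upper half gives $\min_{B_v}u_v\gtrsim m_0$.

If $\beta>1$, then $s=r$ and $qs/\ell=\vartheta$. The second inequality follows from $u_v\ge Wu_v/(1+\beta)$. The first follows from $p_v\ge\alpha(1-\alpha)/\deg(v)$ on $B_v$, together with $(nr^d)^2\le V$.

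Now chain (13) along the segment from $v$ to $x$, in at most $1+2\|x-v\|/s$ steps. ∎

### C.4. Conclusion of the proof

Fix $v\in\mathcal C[\mathbf x]$, and put $m=\min_{\mathcal C[\mathbf x]}u_v$. Take $Y$ and $\pi$ in the tower whose axis is nearest to $v$. We show that $\pi(u_v)>m$.

*Case $q\ge100$.* By Lemma 6 and Markov's inequality, $Q(y)\ge e^{-C_1q}$ on a set of $\pi$-measure at least $1/2$. Choose a constant $J$ so that the bound in Lemma 7(a) is at most $e^{-C_1q}/2$ for all $q\ge100$.

From each such $y$, with probability at least $e^{-C_1q}/2$, the walk enters $\mathcal C$ by time $\zeta$ at a point within distance $O(\ell)$ of $v$. By (2) and Lemma 7(b),
$$\pi(u_v)\ge e^{-C_2q}/V.\tag{14}$$
On the other hand, one of the two end quarters of $\mathcal C$ is at distance at least $N\ell/4$ from $v$ in the first coordinate. Its volume is $\gtrsim V$, and Lemma 7(a) bounds its PPR mass. Therefore
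$$m\lesssim e^{-cq(N/4-3)}/V.$$
For $N$ large in terms of $d$, this is smaller than the right side of (14) for every $q\ge100$.

*Case $q<100$.* Let $\beta_0\asymp r^2/\ell^2$ be the value of $\beta$ at which $q=100$. Let $u_v^0$ and $\Pi_0$ be the corresponding vector and matrix. With $\lambda=\beta/\beta_0\in(0,1)$, the resolvent identity reads
$$u_v=\lambda u_v^0+(1-\lambda)\Pi_0u_v.$$
The measure $\nu=\pi\Pi_0$ is diffuse, by reversibility. Also, (2) gives $u_v\ge mQ\ge m(1-\beta H)$ at every vertex. Hence
$$\pi(u_v)-m\ge\lambda\Big[\pi(u_v^0)-m\big(1+\beta_0\nu(H)\big)\Big].$$
By (14), $\pi(u_v^0)\ge e^{-100C_2}/V$. By Lemma 6, $\beta_0\nu(H)\lesssim1$. Since $p_v$ has total mass one, $m\le1/\operatorname{vol}(\mathcal C)\lesssim1/(NV)$. The bracket is therefore positive for $N$ large in terms of $d$.

In both cases some $y\in Y$ has $u_v(y)>u_v(x)$, where $x$ minimizes $u_v$ over $\mathcal C[\mathbf x]$. Finally, $f=4$ on $B(y,r)$ and $f\le2$ on $B(x,r)$. By (1), $\deg(y)>\deg(x)$, and so $p_v(y)>p_v(x)$. The event (1) does not depend on $r$, $\alpha$ or $v$, so the conclusion holds for all of them simultaneously. ∎
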